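# Trajectory Misalignment: A Universal Cascade of Jumps at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Yun (2023) prove that gradient descent (GD) on a two-layer linear network with one data point reaches a bifurcation curve determined by the loss and stays on it until convergence. We ask whether a trajectory that has reached this curve can leave it again. With two data points it can, and the number of departures is unbounded as the step size $\eta$ tends to zero.

We take orthonormal inputs, generic labels, a zero output layer, and almost any first layer in an explicit open set. We prove that the trajectory converges to a path with infinitely many jumps between in-phase and anti-phase oscillation of the two residuals. The jumps accumulate at the bifurcation point with limiting ratio exactly $3$, for a class of losses that includes log-cosh and square-root. Their positions depend on the initialization, so trajectories fill a two-dimensional region at every scale. On an open set of datasets and initializations, we also follow GD at fixed $\eta$ through about $2\log_3(1/\eta)$ jumps, until the loss converges.

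## 1 Introduction

Full-batch GD often drives the sharpness, the top eigenvalue of the loss Hessian, to about $2/\eta$. This is the *Edge of Stability* (EoS) of Cohen et al. (2021).

Song and Yun (2023) describe EoS in two coordinates: the residual $p$ and a normalized inverse kernel norm $q$. For a loss $\ell$, let $r(p)=\ell'(p)/p$. With one data point, they prove that $q_t/r(p_t)=1+O(\eta^2)$ from the end of a short transient onward. Different runs therefore share the curve $q=r(p)$, which they call *trajectory alignment*. They observe a similar effect with several data points and ask which curve is shared there.

We ask a question that comes before theirs: **once GD has aligned, does it have to stay aligned?**

**Motivating observations.** Take two orthonormal inputs and a normalized kernel $K=\alpha I$, where $\alpha>1$ and $1$ is the stability threshold. A formal calculation suggests the following behavior.

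- The residuals oscillate in phase, as $\pm(p,p)$. This lowers the eigenvalue $1/r(p)$ of $K$ along $(1,1)$. The eigenvalue $\alpha$ along $(1,-1)$ does not move.
- The oscillation is stable in the direction $(1,-1)$ while $\alpha\ell''(p)<1$. It therefore persists as $p$ moves from the curve $q=r(p)$ to the curve $q=\ell''(p)$, with $q=1/\alpha$ constant.
- GD then switches to anti-phase oscillation, and the two eigenvalues exchange roles.
- Since $1-\ell''(p)\sim3(1-r(p))$ as $p\to0$, each late switch should divide $1-q$ by $3$.

This calculation assumes an exact symmetry and does not justify the switches. We prove that they occur for GD, and that asymmetric initializations are attracted to this pattern.

### 1.1 Our contributions

- In Section 3, we identify the limit of GD as $\eta\to0$, including all of its infinitely many jumps. The initial kernel may be arbitrarily far above the threshold. We prove the ratio $3$, determine the shape of the path between jumps, and show that the paths have no common curve.
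- In Section 4, we show that the cascade occurs on an open set of datasets and initializations. There we follow it at fixed $\eta$ down to $1-q=O(\eta^2)$, and prove that the sharpness tends to $2/\eta+O(\eta)$.

### 1.2 Related works

The closest work is Song and Yun (2023), which extends the analysis of $\ell(xy)$ by Ahn et al. (2023). Zhu et al. (2023) and Kreisler et al. (2023) find related curves in scalar networks. Gan (2026a) proves alignment for a larger class of scalar losses. Gan (2026b) proves local convergence near a manifold of minimizers, assuming a simple top eigenvalue. MacDonald and Vidal (2026) obtain convergence to a period-two orbit near flat minima. These results concern a single branch of oscillations. Here branches coexist, and the one followed by GD is destroyed repeatedly.

Cohen et al. (2025) model several critical eigenvalues by an averaged flow, and Berthier (2026) formally derives the fluctuations around it. Kapoor and Ge (2026) also find that a second data point changes the dynamics. They study logistic loss, where oscillations arise from a Neimark–Sacker bifurcation in a zero-margin limit. We know of no earlier geometric cascade of jumps along a GD trajectory at EoS.

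Several of our tools have precedents. The energy in Appendix A is of the kind used for parallel neural dynamics by Marcus and Westervelt (1989), and it is a case of the period-two potential of Litman (2026). Slow motion interrupted by jumps at folds is classical (Mishchenko and Rozov, 1980), and Zanini (2007) treats it for gradient flows. We prove the discrete version that we need, since it must hold uniformly as the oscillation shrinks.

## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\operatorname{sym}M=(M+M^\top)/2$. Scalar functions act entrywise on vectors. Positive constants $c,C$ may change from line to line.

### 2.1 Problem settings

We run GD with step size $\eta$ on
$$\mathcal L(U,v)=\frac12\sum_{i=1}^2\ell(v^\top Ux_i-y_i),\qquad U\in\mathbb R^{m\times d},\quad v\in\mathbb R^m .$$

**Assumption 2.1.** The loss is real analytic, even and $1$-Lipschitz, with $\ell(0)=0$, $\ell''>0$, $\ell''(0)=1$ and $\gamma:=-r''(0)/2>0$. Moreover:

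1. $pr'(p)/r(p)$ is decreasing on $p>0$;
2. the function $\varphi$ defined by $\varphi(1/r(p)-1)=\log\ell'(p)$ for $p>0$ has a convex derivative.

Condition 1 is also assumed by Song and Yun. Both of their losses, $\log\cosh p$ and $\sqrt{1+p^2}-1$, satisfy Assumption 2.1 (Appendix A.1).

### 2.2 Canonical reparameterization

Let $G=(x_i^\top x_j)$, $H=[Ux_1,Ux_2]$, $f=H^\top v$, $z=f-y$ and $g=\ell'(z)$. Define
$$A=\tfrac\eta4H^\top H,\qquad a=\tfrac\eta4|v|^2,\qquad K=A+aG,\qquad \epsilon=\tfrac{\eta^2}4 .$$
A GD step is $H^+=H-\frac\eta2v(Gg)^\top$ and $v^+=v-\frac\eta2Hg$. Hence
$$
\begin{aligned}
z^+&=z-2Kg+\epsilon(f^\top g)Gg,\\
A^+&=A-\epsilon\operatorname{sym}(f(Gg)^\top)+\epsilon a(Gg)(Gg)^\top,\\
a^+&=a-\epsilon f^\top g+\epsilon g^\top Ag .
\end{aligned}\tag{1}
$$
We use the generalized canonical reparameterization of Song and Yun with the root mean square residual:
$$p=|z|/\sqrt2,\qquad q=1/\lambda_{\max}(K).$$
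With $M=\operatorname{diag}\ell''(z)$, the sharpness equals $\frac2\eta\lambda_{\max}(KM)+O(|z|)$.

### 2.3 Bifurcation analysis

The *frozen iteration* is $z^+=z-2K\ell'(z)$ with $K$ fixed. A *cycle* is a solution of $z=K\ell'(z)$, so that $z^+=-z$. It is *stable* if $\lambda_{\max}(KM)<1$. It is a *fold* if $\lambda_{\max}(KM)=1$ and $0<|z_1|<|z_2|$. Its *phase* is the sign of $z_1z_2$.

Call $K$ *admissible* if
$$|K_{12}|<K_{11}-1<K_{22}-1 .$$
Up to relabeling, this says that $K-I$ is strictly diagonally dominant with distinct positive diagonal entries.

**Lemma 2.2.**

1. A kernel with a fold has exactly one pair $\pm z$ of cycles of the opposite phase, and this pair is stable.
2. For almost every admissible $K$ and almost every $z_0$, the frozen iterates $(-1)^tz_t$ converge to a stable cycle.

**Definition 2.3 (path).** Starting from a stable cycle, let
$$\frac{dK}{d\sigma}=-\operatorname{sym}\big(z\,(G\ell'(z))^\top\big),\qquad z=K\ell'(z),\tag{2}$$
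with $z$ continuous, until $z$ becomes a fold. We call this an *arc*. At the fold, keep $K$, *jump* to the cycle of the opposite phase, and start a new arc. The resulting *path* $(z(\sigma),K(\sigma))$ is defined up to the sign of $z$.

## 3 Trajectory Misalignment of GD: The Cascade

In this section $G=I$ and $v_0=0$, so $z_0=-y$. As in Song and Yun, the initial weights scale with $\eta$ so that $K_0$ stays fixed. Proofs are in Appendices B and C.

### 3.1 The limit path

**Theorem 3.1 (infinitely many jumps).** Let $K_0$ be admissible, and suppose that the frozen iteration from $-y$ converges to a stable cycle. Then the path from this cycle exists for all $\sigma\ge0$. It has jump times $\sigma_1<\sigma_2<\dots\to\infty$, and $K(\sigma)\to I$. As $\eta\to0$, the GD iterates satisfy
$$\|K_t-K(\epsilon t)\|+\min_\pm|z_t\mp z(\epsilon t)|\to0,$$
uniformly for $\epsilon t$ in any compact subset of $(0,\infty)\setminus\{\sigma_1,\sigma_2,\dots\}$.

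For example, give $U_0$ independent $\mathcal N(0,4\alpha/(\eta m))$ entries with $\alpha>1$. The law of $K_0$ does not depend on $\eta$, has a density for $m\ge2$, and concentrates at $\alpha I$. By Lemma 2.2, for almost every $y$ the theorem applies, after relabeling, with probability tending to one as $m\to\infty$.

Write $q^{(k)}=q(\sigma_k)$ for the height of the $k$-th jump.

**Theorem 3.2 (universal ratio).** For every path started at a stable cycle of an admissible kernel, $|z_1|/|z_2|\to1$, and
$$\frac{1-q^{(k)}}{1-q^{(k+1)}}\to3,\qquad \sigma_{k+1}-\sigma_k\to\gamma\log3 .$$
Moreover, put $\zeta=\frac13e^{2(\sigma_k-\sigma)/\gamma}$. Uniformly for $\sigma\in(\sigma_{k-1},\sigma_k)$, as $k\to\infty$,
$$\frac{1-r(p(\sigma))}{1-q^{(k)}}=\zeta+o(1),\qquad \frac{1-q(\sigma)}{1-q^{(k)}}=\max\{\zeta,1\}+o(1).$$

On a late arc, $\zeta$ falls from $3$ to $1/3$. To leading order, GD spends the first half of the arc on the curve $q=r(p)$ and the second half moving horizontally away from it. The jump brings it back to the curve. The loss falls by a factor of $9$ along the arc and triples at the jump.

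The normalized sharpness $\lambda_{\max}(KM)$ reaches $1$ at every fold and then drops. Thus the monotone progressive sharpening that Song and Yun prove for one data point also fails for two.

### 3.2 Dependence on the initialization

**Theorem 3.3 (no common curve).** There are a compact segment of admissible diagonal kernels and a number $q_\circ<1$ such that every $q\in[q_\circ,1)$ is a jump height of some path started on the segment. For every $\zeta\in[1/3,1]$, as $q\to1$, these paths contain points $(p',q')$ with
$$1-q'\sim1-q,\qquad 1-r(p')\sim\zeta\,(1-q).$$

Under magnification at $(0,1)$, the paths therefore fill the whole region $\ell''(p)\le q\le r(p)$. Replacing $p$ by the mean residual or another norm does not remove this spread. Indeed, $|z_1|/|z_2|\to1$, and a diagonal kernel allows either initial phase.

For the wide Gaussian initialization above, all jump heights are explicit.

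**Corollary 3.4 (wide networks).** As $K_0\to\alpha I$ through admissible kernels, with $\alpha>1$, each $q^{(k)}$ tends to $\bar q_k$, where
$$\bar q_1=1/\alpha,\qquad \bar q_{k+1}=r(\bar p_k)\quad\text{with}\quad\ell''(\bar p_k)=\bar q_k .$$
For the square-root loss, $\bar q_k=\alpha^{-1/3^{k-1}}$.

## 4 The Cascade at a Fixed Step Size

Theorem 3.1 fixes a number of jumps and then sends $\eta$ to zero. We now follow one run to the end of training. We also remove the exact conditions $G=I$ and $v_0=0$.

By (1), a run is determined by $\eta$ and the tuple $(G,y,K_0,a_0,z_0)$. When $m\ge3$ and $\eta$ is small, every tuple with $a_0>0$ and $K_0\succ a_0G\succ0$ is realized by some data and weights.

**Theorem 4.1 (logarithmically many jumps).** Let $(K_0,y)$ be as in Theorem 3.1, and let $\delta>0$. Every neighborhood of $(I,y,K_0,0,-y)$ contains a nonempty open set of tuples with $a_0>0$ on which the following holds for all sufficiently small $\eta$. There are times $t_1<t_1'<\dots<t_N<t_N'$ with
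$$\left|\frac{N}{2\log_3(1/\eta)}-1\right|\le\delta$$
such that:

1. the phases at $t_k$ and $t_k'$ are opposite, and $t_k'-t_k\le\delta\eta^{-2}$;
2. $(1-r(p_t))/(1-q_t)$ is within $\delta$ of $1/3$ at $t_k$, and within $\delta$ of $1$ at $t_k'$;
3. $(1-q_{t_k})/(1-q_{t_{k+1}})$ is within $\delta$ of $3$.

As $t\to\infty$, the loss tends to zero and the sharpness tends to $2/\eta+O(\eta)$.

With one data point, Song and Yun's theorem keeps the ratio in item 2 close to $1$ whenever $1-q_t\gg\eta^2$. The proof of Theorem 4.1 is in Appendix D.

## 5 Conclusion

A second data point can turn trajectory alignment into a cascade of departures and returns. The ratio and shape of the cascade are independent of the initialization, but the positions of the jumps are not.

Our results concern two nearly orthonormal inputs and a small initial output layer. They do not contradict the experiments of Song and Yun, which use other networks and initializations. Three questions remain open here: the count of jumps at fixed $\eta$ when $G=I$ exactly, the behavior with more data points, and whether the $O(\eta)$ term in the limiting sharpness oscillates in $\log\eta$.

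## Appendix A Proofs for the Frozen Iteration

### A.1 The two losses

For the log-cosh and square-root losses, $1+pr'/r=p\ell''/\ell'$ equals $2p/\sinh2p$ and $1/(1+p^2)$, respectively. Both are decreasing. For the square-root loss, $\varphi'(X)=1/(X(X+1)(X+2))$, which is convex.

For log-cosh, put $u=e^{2\varphi}$, so that $X=\sum_{k\ge1}u^k/(2k+1)$. Then $d^jX/d\varphi^j=2^jS_j$, where
$$S_j=\sum_{k\ge1}k^{j-1}b_ku^k,\qquad b_k=\frac k{2k+1}.$$
By the formula for derivatives of an inverse function, $\varphi'''\ge0$ is equivalent to $S_1S_3\le3S_2^2$. Since $b_k$ increases, comparing coefficients gives $S_1\le(1-u)S_2$. Since $\frac13\le b_k\le\frac12$, we have $(1-u)S_3\le\frac32(1+u)S_2\le3S_2$. Multiplying the two bounds proves the claim.

### A.2 Rescaling and energy

For a *scale* $\tau\in(0,1]$, write $K=I+\tau D$ and $z=\sqrt\tau\,w$. For scalar $w$, define
$$g=w\,r(\sqrt\tau w),\qquad \rho=\frac1{r(\sqrt\tau w)},\qquad X=\frac{\rho-1}\tau,\qquad Y=g\,\frac{dX}{dg}.$$
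These extend analytically to $\tau=0$, where $g=w$, $\rho=1$, $X=\gamma w^2$ and $Y=2X$. We allow all $\tau\in[0,1]$, with $\tau=1$ giving the original variables. We use four facts.

- We have $w=\rho g$ and $1+\tau(X+Y)=1/\ell''(\sqrt\tau w)$.
- The functions $X$ and $Y$ increase strictly with $|w|$, and $Y/\rho$ is nondecreasing. This follows from $\tau Y/\rho=r/\ell''-1$ and $\ell''/r=1+pr'/r$.
- We have $X\to\infty$ as $|w|\to\infty$. When $X$ is bounded, $X\asymp Y\asymp g^2\asymp w^2$, uniformly in $\tau$.
- We have $\log|g|=\varphi_\tau(X)$, where $\varphi_\tau'=1/Y$ is positive, decreasing and convex.

For $w\in\mathbb R^2$, a subscript $i$ means evaluation at $w_i$. Put
$$V(w,D)=Dg-(X_1g_1,X_2g_2),\qquad E(w,D)=\sum_i\int_0^{w_i}X(u)g(u)\,du-\tfrac12w^\top DK^{-1}w .$$
Then $\tau V=Kg-w$, so the cycles are the zeros of $V$. After removing the alternating sign, the frozen iteration is $w\mapsto w+2\tau V$.

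For $\tau>0$,
$$\tau E=\tfrac12w^\top K^{-1}w-\tau^{-1}\sum_i\ell(\sqrt\tau w_i),\qquad\nabla_wE=-K^{-1}V.$$
In the expansion of $E(w+2\tau V,D)$, the linear term cancels the quadratic term containing $K^{-1}$. Since $\ell''>0$, on bounded sets with $K\succ0$ we obtain
$$E(w+2\tau V,D)\le E(w,D)-c\tau|V|^2 .\tag{3}$$

The energy is coercive in $w$ for $\tau=1$, because $\ell$ is Lipschitz. It is uniformly coercive for bounded $D$ and small $\tau$, because $X(u)g(u)/u=(1-r(\sqrt\tau u))/\tau$ increases with $|u|$ and tends to $\gamma u^2$ as $\tau\to0$.

### A.3 Proof of Lemma 2.2

If $D_{12}\ne0$, every nonzero cycle has $w_1w_2\neq0$. Whenever $w_1w_2\ne0$, define
$$s=\log|g_2/g_1|,\qquad\omega=-D_{12}\operatorname{sgn}(w_1w_2),\qquad\theta=\omega\Big(\frac{e^s}{Y_1}+\frac{e^{-s}}{Y_2}\Big).$$
The cycle equation becomes
$$D_{11}=X_1+\omega e^s,\qquad D_{22}=X_2+\omega e^{-s}.\tag{4}$$
Thus pairs $\pm w$ of cycles of a given phase correspond to zeros of
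$$F_D(s)=\varphi_\tau(D_{22}-\omega e^{-s})-\varphi_\tau(D_{11}-\omega e^s)-s,$$
on the interval where both arguments are positive. At a zero, $F_D'=\theta-1$.

At a cycle, $\partial V/\partial g=-S$, where
$$S=\operatorname{diag}(Y_1,Y_2)-\omega\xi\xi^\top,\qquad \xi=\big(e^{s/2},\,-\operatorname{sgn}(w_1w_2)e^{-s/2}\big).$$
The matrix $S$ is positive definite if $\theta<1$, singular and semidefinite if $\theta=1$, and indefinite if $\theta>1$. The Jacobian of $w\mapsto w+2\tau V$ is
$$I-2\tau SM=2KM-I.\tag{5}$$
Hence "stable" means $\theta<1$, and "fold" means $\theta=1$ and $s>0$. We adopt these definitions also for $\tau=0$.

**Lemma A.1.**

(a) For each phase there is at most one pair of cycles with $\theta\le1$. For this pair, $s$ has the sign of $D_{22}-D_{11}$. If $\omega\le0$ and $D_{11},D_{22}>0$, there is exactly one pair of that phase, and it is stable.

(b) Let $w_*$ be a fold of $D$. Then $F_D''(s_*)>0$. There is exactly one pair $\pm w_\circ$ of the opposite phase, and it is stable with $s>0$. Every cycle other than $\pm w_*$ and $\pm w_\circ$ has energy greater than $E(w_*,D)$.

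*Proof.* (a) If $\omega\le0$, then $F_D'\le-1$. The domain is $\mathbb R$ when $D_{11},D_{22}>0$, which gives the last claim.

If $\omega>0$, then
$$F_D'(s)+1=\omega e^{-s}\varphi_\tau'(D_{22}-\omega e^{-s})+\omega e^s\varphi_\tau'(D_{11}-\omega e^s).$$
Each map $u\mapsto u\varphi_\tau'(D_{ii}-u)$ is strictly increasing and convex, so $F_D'$ is strictly convex. The set $\{F_D'\le0\}$ is therefore an interval on which $F_D$ is strictly decreasing. This proves uniqueness.

If $D_{11}=D_{22}$, then $F_D$ is odd, and uniqueness forces $s=0$. Conversely, $s=0$ gives $D_{11}=D_{22}$. The set of triples $(|w_1|,|w_2|,\omega)$ with $0<|w_1|<|w_2|$ and $\theta\le1$ is connected. On this set $D_{22}-D_{11}$, given by (4), never vanishes, and it is positive at $\omega=0$. So it is positive throughout. The case $s<0$ is symmetric.

(b) By (a) and (4), $D_{22}>D_{11}>\omega>0$. Part (a) now gives the claims about $w_\circ$.

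We also have $F_D(0)>0$, so $F_D'$ is negative somewhere in $(0,s_*)$. Convexity of $F_D'$ gives $F_D''(s_*)>0$. Since $F_D\to-\infty$ at the left end of its domain, it has exactly one other zero $s_0<s_*$, and $F_D>0$ on $(s_0,s_*)$.

To compare energies, change coordinate signs so that $w_*$ has positive entries, and regard $X$ as a function of $g$. Integration by parts shows that, at any cycle, $E$ equals
$$J(g)=\sum_i\int_0^{g_i}uX(u)\,du-\tfrac12g^\top Dg .$$
On the ray $g_2=e^sg_1$, we have $\partial_iJ=g_i(X_i-B_i)$, where $B_1=D_{11}-\omega e^s$ and $B_2=D_{22}-\omega e^{-s}$. For $s\in[s_0,s_*]$ both $B_i$ are positive. Hence $J$ has a unique nonzero critical point on the ray, which is a nondegenerate minimum with value $j(s)<0$. At this point,
$$j'(s)=g_2^2(X_2-B_2)=-g_1^2(X_1-B_1).$$
If $j'(s)\ge0$, then $X_2\ge B_2$ and $X_1\le B_1$, which gives $F_D(s)\le0$. Thus $j'<0$ on $(s_0,s_*)$. We conclude that $j(s_*)<j(s_0)<0=E(0,D)$. ∎

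Part 1 of Lemma 2.2 is contained in (b).

For part 2, discard the kernels with $K_{12}=0$ and those with a fold. The latter form a smooth two-parameter family, so both sets are null. Each remaining admissible kernel has finitely many cycles. Each cycle is either stable or has a Jacobian eigenvalue greater than $1$. By (3) and coercivity, every orbit is bounded and its increments tend to zero. It therefore converges to a cycle.

Near an unstable cycle, split $\mathbb R^2$ into expanding and contracting eigenspaces. Suppose two orbits stay in a small neighborhood forever. Then the expanding component of their difference cannot exceed the contracting one, since otherwise it would grow geometrically. Such points therefore lie on a Lipschitz graph of positive codimension. The map is analytic and its Jacobian determinant is not identically zero, so preimages of null sets are null. The basins of the unstable cycles are therefore null. ∎

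## Appendix B Proofs for the Limit Path

We allow $G=\operatorname{diag}(\beta,1)$ with $\beta\ge1$, for use in Appendix D. At every scale, with the same time $\sigma$, equation (2) reads $\dot D=W(w):=-\operatorname{sym}(w(Gg)^\top)$. In coordinates,
$$\dot D_{11}=-\beta\rho_1g_1^2,\qquad\dot D_{22}=-\rho_2g_2^2,\qquad\dot\omega=\tfrac12(\rho_1+\beta\rho_2)|g_1g_2| .\tag{6}$$
A jump replaces $\omega$ by $-\omega$.

Differentiating $F_D(s)=0$ along an arc gives $(1-\theta)\dot s=\Pi$, where
$$\Pi:=\partial_DF_D(s)\cdot W=\frac{(Wg)_2}{g_2Y_2}-\frac{(Wg)_1}{g_1Y_1}.$$
Since $-2Wg=(g^\top Gg)\,w+(w^\top g)\,Gg$, we obtain
$$2\Pi=g^\top Gg\Big(\frac{\rho_1}{Y_1}-\frac{\rho_2}{Y_2}\Big)+w^\top g\Big(\frac\beta{Y_1}-\frac1{Y_2}\Big)>0\qquad\text{when }s>0.\tag{7}$$

### B.1 A single arc

**Lemma B.1.** Start an arc at a stable cycle with $s>0$ and $b:=D_{11}+\beta\omega>0$.

1. The quantities $s$, $\omega$ and $D_{11}+\beta\omega$ increase, and the arc reaches a fold in finite time.
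2. Given upper bounds on $\|D(0)\|$, $\beta$ and $1/b$, the arc has bounded duration and stays in a fixed compact set with $w_1w_2\ne0$. At the fold, $\omega\ge c$.
3. The arc, its fold and the cycle after the jump depend continuously on the starting point and on $(\tau,\beta)$.

*Proof.* By (7), $s$ increases. By (6), $\dot\omega\ge\rho_1g_1^2$, so $D_{11}+\beta\omega$ increases. Stability gives $\omega e^s\le Y_1$ and $\omega\le Y_1$. With (4), this yields
$$b\le X_1+(1+\beta)Y_1,\qquad X_1\le X_2\le D_{22}(0)+|\omega(0)|.$$
Hence $|w_1|$ and $|w_2|$ are bounded above and below. It follows that $\dot\omega\ge c$ while $\omega$ is bounded, so the duration is bounded.

At the final time $D$ and $s$ have limits, and so does $w$ by (4). The limit has $\theta=1$, since otherwise the implicit function theorem would extend the arc. The equation $\theta=1$ gives $\omega\ge c$.

For continuity, use $s$ as the independent variable:
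$$\frac{dD}{ds}=\frac{(1-\theta)W}\Pi,\qquad\frac{d\sigma}{ds}=\frac{1-\theta}\Pi.$$
This system is smooth through the fold. It crosses $\theta=1$ transversally, because there $d\theta/ds=F_D''>0$. The cycle after the jump is stable, so it also varies continuously. ∎

**Lemma B.2 (nearly symmetric arcs).** Consider a sequence of arcs as in Lemma B.1, with $\|D(0)\|$ and $1/b$ bounded, $\beta\to1$, and $D_{22}(0)-D_{11}(0)\to0$. Put $\Lambda=\frac12\operatorname{tr}D+\omega$. Then:

1. uniformly on the arcs, $s\to0$ and $\Lambda-\Lambda(0)\to0$, and the eigenvalues of $D$ are $\Lambda+o(1)$ and $X_1+o(1)$;
2. at the fold, $\Lambda=X_1+Y_1+o(1)$;
3. the jump exchanges $\Lambda$ and $X_1$ up to $o(1)$, and the next arcs satisfy the same hypotheses.

*Proof.* The positive quantity $D_{22}-D_{11}$ has derivative at most $(\beta-1)\rho_1g_1^2$, so it tends to zero uniformly. Compactness and Lemma A.1(a) give $s\to0$. Then (6) gives $\dot\Lambda\to0$.

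By (4), $D_{ii}=X_1+\omega+o(1)$. The eigenvalues are therefore $X_1+2\omega+o(1)=\Lambda+o(1)$ and $X_1+o(1)$. At the fold, $\theta=1$ gives $2\omega=Y_1+o(1)$.

After $\omega$ changes sign, the new values of $\Lambda$ and $b$ both equal the old $X_1$ up to $o(1)$, and this is bounded below. Item 1 thus applies to the next arcs. By (4), their initial $X_1$ is the old $\Lambda$ up to $o(1)$. ∎

### B.2 Attraction to the symmetric pattern

The main step is to show that the two diagonal entries of $D$ become asymptotically equal. Their ratio is not monotone along an arc. We work instead with
$$Q_i=D_{ii}^2-D_{12}^2,$$
which is continuous across jumps.

**Proposition B.3.** Let $\beta=\tau=1$, and start at a stable cycle of an admissible kernel. The path has infinitely many jumps, and $\sigma_k\to\infty$. Moreover, $D\to0$ exponentially, $D_{11}/D_{22}\to1$, and $|\omega|\le\kappa D_{11}$ for some $\kappa<1$.

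*Proof.* **Step 1: diagonal dominance.** At a fold $D_{11}>\omega$, so $b>0$ after the jump. By Lemmas A.1 and B.1, all arcs exist, and $|\omega|<D_{11}<D_{22}$ on them.

Thus $X_2\le2D_{22}(0)$, and $Y_1\le CX_1$ along the whole path. When $\omega>0$,
$$\omega\le Y_1\le C(D_{11}-\omega).$$
Choose $\kappa<1$ exceeding both $C/(1+C)$ and $|\omega(0)|/D_{11}(0)$. Then $\omega\le\kappa D_{11}$ everywhere. The quantity $\kappa D_{11}+\omega$ is nonnegative at the start of every arc and increases along it. Hence $|\omega|\le\kappa D_{11}$, and $Q_i\asymp D_{ii}^2$.

**Step 2: the jumps do not accumulate in finite time.** Put
$$T=D_{22},\qquad\gamma_i=\frac{X_i}{\rho_ig_i^2},\qquad\nu_i=\frac{\rho_1+\rho_2}{2\rho_i}.$$
The numbers $\gamma_i$ and $\nu_i$ are bounded above and below, with $\gamma_i=\gamma+O(T)$ and $\nu_i=1+O(T)$. From (4) and (6),
$$
\begin{aligned}
\dot Q_1&=-\frac2{\gamma_1}(D_{11}-\omega e^s)(D_{11}+\nu_1\omega e^s),\\
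\dot Q_2&=-\frac2{\gamma_2}(D_{22}-\omega e^{-s})(D_{22}+\nu_2\omega e^{-s}).
\end{aligned}\tag{8}
$$
For all real $u$, we have $(D_{11}-u)(D_{11}+\nu_1u)\le CD_{11}^2$. So $\dot Q_1\ge-CQ_1$, and $D_{11}$ is bounded below on bounded time intervals.

On such an interval, $b\ge(1-\kappa)D_{11}$ is bounded below. By Lemma B.1, each arc after the first moves $\omega$ from a negative value to at least $c$, at bounded speed. Its duration is therefore bounded below, and $\sigma_k\to\infty$.

Also $\dot T\le-cX_2\le-c(1-\kappa)T$, so $D\to0$ exponentially.

**Step 3: an almost monotone quantity.** Equation (8) and $Q_i\asymp D_{ii}^2$ give
$$\frac\gamma2\frac{\dot Q_1}{Q_1}\ge-1+(1-CT)\frac{\omega^2(e^{2s}-1)}{Q_1}-CT,\qquad\frac\gamma2\frac{\dot Q_2}{Q_2}\le-1+CT .$$
Once $T$ is small, it follows that
$$\frac d{d\sigma}\log\frac{Q_1}{Q_2}\ge\frac{\omega^2(e^{2s}-1)}{\gamma Q_1}-CT.\tag{9}$$
We have $Q_1/Q_2<1$ and $\int T\,d\sigma<\infty$. Hence $Q_1/Q_2$ tends to some $L\in(0,1]$, and
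$$\int(\omega/T)^2s\,d\sigma<\infty.\tag{10}$$

Rescale each late arc by taking $\tau$ to be its initial value of $T$. Since $L>0$, the rescaled arcs have $\|D\|$ and $1/b$ bounded. By Lemma B.1, they lie in one compact set, and each contributes at least $c$ to $\int(\omega/T)^2d\sigma$. On this compact set, (4) gives $1-Q_1/Q_2\le Cs$. If $L<1$, then $s$ is bounded below on late arcs, contradicting (10). Thus $L=1$, and $D_{11}/D_{22}\to1$. ∎

When $(\beta,\tau)=(1,0)$, equation (8) holds with $\gamma_i=\gamma$ and $\nu_i=1$. In that case (9) holds without the term $CT$. We use this in Appendix D.

### B.3 Proofs of Theorem 3.2, Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.2.* By Proposition B.3, Lemma B.2 applies to the rescaled arcs, with $\tau\to0$. Hence $|z_1|/|z_2|\to1$ and $Y_1\sim2X_1$.

Return to the original variables, and let $\Lambda_k$ be the value of $\Lambda$ at the $k$-th fold. At that fold, $X_1\sim\Lambda_k/3$ and $1-q^{(k)}\sim\Lambda_k$. The jump exchanges $\Lambda$ and $X_1$, so $\Lambda_{k+1}\sim\Lambda_k/3$. This is the stated ratio.

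On the $k$-th arc, $Z=\frac12\operatorname{tr}D-\omega$ satisfies $Z\sim X_1$. It runs from $(3+o(1))\Lambda_k$ to $(\frac13+o(1))\Lambda_k$. By (6), $\dot Z=-(2/\gamma+o(1))Z$. The duration therefore tends to $\frac\gamma2\log9$, and $Z/\Lambda_k=\zeta+o(1)$. Finally, $1-r(p)\sim X_1$ and $1-q\sim\lambda_{\max}(D)\sim\max\{X_1,\Lambda_k\}$. ∎

*Proof of Theorem 3.3.* Take an admissible diagonal kernel $K'$. All its stable cycles give the same path in the $(p,q)$ plane. Let $K''$ be the diagonal kernel at which the second arc crosses $\omega=0$. Then $q^{(k)}(K'')=q^{(k+1)}(K')$.

By Lemma B.1, $q^{(k)}$ is continuous on the segment $[K',K'']$. It therefore takes every value between $q^{(k)}(K')$ and $q^{(k+1)}(K')$. These intervals cover $[q^{(1)}(K'),1)$.

The constants in Steps 1 and 2 above, and in (9), are uniform on the segment. The values of $T$ and $Q_1/Q_2$ at the $k$-th fold are continuous in the initial kernel. For large $k$, (9) shows that $\log(Q_1/Q_2)$ later drops by at most $CT(\sigma_k)$. By compactness, $T\to0$ and $Q_1/Q_2\to1$ uniformly on the segment as $k\to\infty$. Thus Theorem 3.2 holds uniformly there.

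Jump heights tending to $1$ have indices tending to infinity, because each $q^{(k)}$ has a maximum below $1$ on the segment. The arcs ending at these jumps supply the required points. ∎

*Proof of Corollary 3.4.* Apply Lemma B.2 repeatedly with $\tau=1$, starting from $\Lambda\to\alpha-1$. In the limit, each fold satisfies $1/q=1+\Lambda=1+X_1+Y_1=1/\ell''(p)$. On the next arc, $1+\Lambda$ equals the old $1+X_1=1/r(p)$. For the square-root loss, $\ell''=r^3$. ∎

## Appendix C Proof of Theorem 3.1

### C.1 Removing the labels and the output layer

The labels enter $K^+-K$ through the term $\epsilon\mathsf L(g)$, where
$$\mathsf L(g)=-\operatorname{sym}(y(Gg)^\top)-(y^\top g)G.$$
Define the corrected kernel $\hat K=K+\frac\epsilon2\mathsf L(K^{-1}z)$.

**Lemma C.1.** Let $G$ and $y$ be bounded, and let $a_0$ and $\epsilon$ be small. As long as $(z_t,K_t)$ stays bounded and $K_t\succeq\frac34I$, we have $a_t\le C(a_0+\epsilon)$, and
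$$
\begin{aligned}
z^+&=z-2\hat Kg+O(\epsilon|z|^2),\\
\hat K^+&=\hat K+\epsilon\big[-\operatorname{sym}(z(Gg)^\top)+g^\top(\hat Kg-z)\,G+O((a+\epsilon)|z|^2)\big].
\end{aligned}\tag{11}
$$
The constants do not depend on the number of steps.

*Proof.* The first line follows from (1). Since $K^+-K=O(\epsilon|z|)$,
$$(K^+)^{-1}z^+-K^{-1}z=-2g+O(\epsilon|z|^2).$$
The correction therefore cancels $\epsilon\mathsf L(g)$. Substituting $A=K-aG$ into (1) gives the second line.

For the bound on $a_t$, we use a determinant analogue of the identity for $y^2-x^2$ in Ahn et al. (2023). A GD step multiplies $[H,v]$ on the right by a matrix with determinant $1-\epsilon g^\top Gg$. So the normalized Gram determinant
$$\det A\cdot\big(a-\tfrac\epsilon4f^\top A^{-1}f\big)$$
does not increase. While $aG\preceq\frac14I$, we have $A\succeq\frac12I$, and hence $a_t\le C(a_0+\epsilon)$. Since $a$ changes by $O(\epsilon)$ per step, the condition $aG\preceq\frac14I$ persists. ∎

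### C.2 GD follows the path

At scale $\tau$, put
$$w_t=(-1)^tz_t/\sqrt\tau,\qquad D_t=(\hat K_t-I)/\tau,\qquad V_t=V(w_t,D_t),\qquad E_t=E(w_t,D_t).$$
At scale $0$, the frozen dynamics means the flow $\dot w=2V$.

**Proposition C.2.** Consider a sequence of GD runs with bounded labels, $G\to\operatorname{diag}(\beta,1)$ and $a_0\to0$. Observe them at scales $\tau$ with $\epsilon/\tau\to0$, where either $\tau\equiv1$ or $\tau\to0$. Assume that:

- $(w_0,D_0)$ converges to a point that the frozen dynamics at the limiting scale takes to a stable cycle;
- on $[0,\bar\sigma]$, the path $(w(\sigma),D(\sigma))$ from this cycle is covered by finitely many arcs as in Lemma B.1.

Then $w_t$ is bounded and $D_t-D(\epsilon t)\to0$, uniformly for $\epsilon t\le\bar\sigma$. Moreover, $\min_\pm|w_t\mp w(\epsilon t)|\to0$, uniformly for $\epsilon t$ in compact sets that avoid $0$ and the jump times.

*Proof.* The path has $D\succ0$. Stop each run if $D_t$ leaves a small fixed neighborhood of it. The argument below shows that this does not happen for late terms of the sequence.

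While $w_t$ is bounded, (11) and (3) give
$$w_{t+1}=w_t+2\tau V_t+O(\epsilon),\qquad D_{t+1}=D_t+\epsilon\big(W(w_t)+O(|V_t|)+o(1)\big),\tag{12}$$
$$E_{t+1}\le E_t-c\tau|V_t|^2+C\epsilon.\tag{13}$$

**Step 1: GD is usually near a cycle.** For bounded $D$, the cycles are bounded, since $g^\top V=0$ implies $\max_iX_i\le2\|D\|$. Choose a level $R$ that exceeds the initial energy and all cycle energies by more than $2$.

On $\{R-1\le E\le R\}$ we have $|V|\ge c$, so (13) makes $E$ decrease there. Thus $E_t\le R$ throughout, and $w_t$ is bounded. Summing (13) gives
$$\epsilon\sum_{t\le\bar\sigma/\epsilon}|V_t|^2=O(\epsilon/\tau)\to0.\tag{14}$$

**Step 2: following an arc.** Over $O(1/\tau)$ steps, (12) converges to the frozen dynamics. When $\tau\to0$, this is the convergence of Euler's method. A diagonal argument gives times $t$ with $\epsilon t\to0$ at which $w_t$ tends to the initial cycle.

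By (5), the frozen map contracts by a factor $1-c\tau$ near a stable cycle, in the norm defined by $M$ at that cycle. Let $e_t$ be the distance in this norm from $w_t$ to the nearby stable cycle of $D_t$. Then
$$e_{t+1}\le(1-c\tau)e_t+C\epsilon,$$
so $e_t=o(1)$ persists. Equation (12) and Gronwall's inequality show that $D_t$ follows (2). Finitely many such neighborhoods cover any compact part of the arc before its fold.

**Step 3: passing a fold.** Let $(w_*,D_*)$ be the fold, reached at time $\sigma_*$, and let $w_\circ$ be the cycle after the jump. By Step 2 and a diagonal argument, there are times $t^-$ with $\epsilon t^-\to\sigma_*$ at which the state tends to $(\pm w_*,D_*)$.

Fix a small $\delta>0$ and then a sufficiently small $\delta'\in(0,\delta)$. On the window $t^-\le t\le t^-+\delta'/\epsilon$, (12) and (13) give
$$\|D_t-D_*\|\le C\delta'+o(1),\qquad E_t\le E(w_*,D_*)+C\delta'+o(1).$$
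By Lemma A.1(b) and compactness, any such state with small enough $|V_t|$ lies within $\delta$ of $\pm w_*$ or $\pm w_\circ$.

Suppose that, along a subsequence, the run never comes within $\delta$ of $\pm w_\circ$ in this window. By (14), it is then within $\delta$ of $\pm w_*$ for all but $o(1/\epsilon)$ steps. Since $W$ is even in $w$, (12) and (14) yield
$$D_t=D_*+\epsilon(t-t^-)\big(W(w_*)+O(\delta)\big)+o(1).$$

By (14), we can choose times in the second half of the window with $V_t\to0$. Passing to a limit gives a cycle within $\delta$ of $\pm w_*$ for a matrix $D=D_*+u(W(w_*)+O(\delta))$, with $u\in[\delta'/2,\delta']$. However, $F_{D_*}\ge0$ near $s_*$ by Lemma A.1(b). For $|s-s_*|=O(\delta)$, (7) therefore gives
$$F_D(s)=F_{D_*}(s)+u\big(\Pi(w_*)+O(\delta)\big)>0,$$
so no such cycle exists.

Thus, for every small $\delta$, late runs come within $\delta$ of $\pm w_\circ$ in at most $\delta/\epsilon$ steps after $t^-$. Another diagonal argument gives times $t^+$ with $\epsilon t^+\to\sigma_*$ at which the state tends to $(\pm w_\circ,D_*)$. Step 2 now applies to the next arc. ∎

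Theorem 3.1 follows from Propositions B.3 and C.2 with $\beta=\tau=1$, since $\hat K-K=O(\epsilon)$. ∎

## Appendix D Proof of Theorem 4.1

When $G=I$, the folds become degenerate as $s\to0$, so Proposition C.2 does not apply uniformly to all of them. A slight difference in the input norms keeps $s$ away from zero. We can then repeat one compactness argument at every scale.

**Step 1: an invariant interval.** Define an *excursion* to be a path that starts at $D=\operatorname{diag}(\chi,1)$ with $\chi<1$, makes one jump, and stops at the next diagonal matrix. Write this matrix as $\mu\operatorname{diag}(\chi',1)$.

By Lemma B.2, the excursion is defined for $(\chi,\beta,\tau)$ near $(1,1,0)$. In this limit, $\chi'\to1$ and $\mu\to1/3$. At the jump, $\lambda_{\max}(D)\to1$, and both $X_i$ tend to $1/3$ before it and to $1$ after it.

Fix $\delta'\ll\delta$. Choose $\chi_-<1$, $\beta_0>1$ and $\tau_0>0$ so that all these quantities are within $\delta'$ of their limits whenever
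$$\chi\in[\chi_-,1),\qquad\beta\in[1,\beta_0],\qquad\tau\in[0,\tau_0].$$

After decreasing $\beta_0$ and $\tau_0$, we also have $\chi'>\chi_-$ throughout this range. Otherwise, take counterexamples with $(\beta,\tau)\to(1,0)$ and $\chi$ convergent. If $\chi\to1$, then $\chi'\to1$, a contradiction. If not, Lemma B.1 gives an excursion at $(\beta,\tau)=(1,0)$ with $\chi'\le\chi$. This contradicts (9) without its error term, since $Q_1/Q_2$ equals $\chi^2$ at the start and $\chi'^2$ at the end.

Now fix $\beta\in(1,\beta_0]$ close to $1$. By Proposition B.3 and continuity over finitely many arcs, the original path with this $\beta$ reaches $\tau\operatorname{diag}(\chi,1)$ with $\tau\le\tau_0$ and $\chi>\chi_-$.

All the excursions above lie in one compact set. On it, (7) gives $\dot s\ge c(\beta-1)$, and the part of an excursion after its jump has duration at least $c$. Hence $s\ge c(\beta-1)$ at the end, and $\chi'<\chi_+$ for some $\chi_+<1$.

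Excursions therefore map $[\chi_-,\chi_+]$ into its interior. In particular, the path visits matrices $\tau\operatorname{diag}(\chi,1)$ with $\chi\in[\chi_-,\chi_+]$ and $\tau$ arbitrarily small.

**Step 2: one excursion of GD.** Let $\mathcal S$ be the compact set of pairs $(w,\operatorname{diag}(\chi,1))$, where $\chi\in[\chi_-,\chi_+]$ and $w$ is a stable cycle at scale $0$. By continuity, there is $\delta_0>0$ such that every point within $\delta_0$ of $\mathcal S$ has the following properties at scale $0$:

- the frozen flow takes it to a stable cycle;
- the path from that cycle makes one jump and then reaches $\mu\operatorname{diag}(\chi',1)$ with $\chi'\in[\chi_-,\chi_+]$;
- the quantities in Step 1 are within $2\delta'$ of their limits.

Say that GD is *ready at scale $\tau$* if $(w_t,D_t)$ is within $\delta_0$ of $\mathcal S$. We claim that the following holds for some $\delta_1>0$. Suppose that GD is ready at scale $\tau$, and
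$$\tau,\quad\epsilon/\tau,\quad a_t,\quad\|G-\operatorname{diag}(\beta,1)\|\ \le\ \delta_1.$$
Then GD is later ready at a scale $\mu\tau$ with $|\mu-1/3|\le2\delta'$. In between, the rescaled state is bounded by a fixed constant. There are also two intermediate times that satisfy items 1 and 2 of the theorem, with $1-q=(1+O(\delta'))\tau$ at both.

If the claim failed, we could take counterexamples with $\delta_1\to0$ and convergent rescaled initial states. By Proposition C.2, they would follow one of the paths just described. Rescaled by $\mu$, its endpoint lies in $\mathcal S$. Moreover,
$$\frac{1-q}\tau=\lambda_{\max}(D)+o(1),\qquad\frac{1-r(p)}\tau=\frac{X_1+X_2}2+o(1).$$
Times slightly before and after the jump then have the required properties. This contradiction proves the claim.

**Step 3: iteration.** Choose a diagonal point on the path of Step 1 with $\tau<\delta_1$ so small that its rescaling is within $\delta_0/2$ of $\mathcal S$. Apply Proposition C.2 at scale $1$. For all small $\eta$, and all tuples in some neighborhood of $(\operatorname{diag}(\beta,1),y,K_0,0,-y)$, GD becomes ready at this scale.

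Shrink the neighborhood so that $\|G-\operatorname{diag}(\beta,1)\|\le\delta_1$ and Lemma C.1 keeps $a_t\le\delta_1$. Step 2 can then be repeated until $\tau<\epsilon/\delta_1$. The number of repetitions is
$$N=(1+O(\delta'))\log_3(1/\epsilon)+O(1).$$
This proves the count and items 1–3.

**Step 4: convergence.** Put $\Delta=\hat K-I$. After the last excursion, $|z|^2+\|\Delta\|=O(\epsilon)$. For a large constant $B$, the function
$$\Phi=|z|^2+\frac2\epsilon\|\Delta+B\epsilon I\|^2$$
is then at most $8B^2\epsilon$. While this bound holds, $|z|^2=O(\epsilon)$ and $\|\Delta+B\epsilon I\|\le2B\epsilon$. Since $z^\top(g-z)\le0$, equation (11) gives
$$|z^+|^2\le|z|^2+4z^\top\Delta z+O(\epsilon^{3/2}|z|^2),\qquad\Delta^+=\Delta-\epsilon(zz^\top+\mathcal E).$$
Here $\|\mathcal E\|\le C(a+\|G-I\|)|z|^2+O(\epsilon|z|^2)$, with $C$ independent of $B$. We may have chosen $\beta_0-1$ and $\delta_1$ so small that $\|\mathcal E\|\le|z|^2/4$ for small $\epsilon$.

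The terms $\pm4z^\top\Delta z$ cancel in $\Phi^+-\Phi$, leaving
$$\Phi^+-\Phi\le-4B\epsilon|z|^2+8B\epsilon\|\mathcal E\|+O(\epsilon^{3/2}|z|^2)\le-B\epsilon|z|^2 .$$
Thus the bound on $\Phi$ persists, and $\sum_t|z_t|^2<\infty$. It follows that $z_t\to0$. By (11), $K_t$ converges to a matrix $I+O(\epsilon)$. The sharpness therefore tends to $\frac2\eta(1+O(\epsilon))=2/\eta+O(\eta)$. ∎
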